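# How much supervision is redundancy worth? The query cost of bootstrapped extraction in an urn model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bootstrapping system extracts a concept by turning its own extractions into new queries. Its errors compound, a problem known as semantic drift. How far can redundancy replace a human in correcting them?

We answer this question in an urn model where each query returns $D$ extractions, a query on a correct instance has precision $p>1/D$, and all concepts share an arbitrary frequency distribution. Errors may follow any fixed symmetric pattern of confusion among concepts. Let $\rho(k)$ be, up to a constant factor, the expected number of repetitions among $k$ correct extractions, and let $\theta=\log D/\log(pD)$. Suppose that the $m$ most frequent instances have vanishing total frequency. With $b$ human judgments, the number of queries needed to find $m$ correct instances under the worst confusion pattern is
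$$m^{o(1)}\max_{k\le m}\;k\,\max\Big\{1,\frac{k}{1+b+\rho(k)}\Big\}^{\theta-1}.$$
At this resolution, one repetition is worth one human judgment. For a concept with $K$ instances and Zipf exponent $z<1$, finding $K^{1-o(1)}$ instances has nearly linear worst-case cost exactly when $pD^{\max(z,1/2)}\ge1$. For a given confusion pattern, the upper bound holds with $p$ replaced by a spectral radius. For uniform frequencies and budgets up to $K$, that refinement is optimal for every pattern.

*Keywords:* Information extraction; Bootstrapping; Semantic drift; Redundancy

## 1. Introduction

Many information extraction systems work by *bootstrapping* [2,6,23]. A few seed instances of a concept lead to textual contexts, the contexts yield further instances, and the cycle repeats. One mistake can redirect the process. A system collecting cities that accepts `Georgia` may soon be collecting states. This *semantic drift* is commonly resisted with human review or with constraints among concepts [7,10].

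Downey, Etzioni and Soderland [11] showed with their URNS model that repetition can stand in for hand-labeled data when extractions are assessed. They also suggested that better probabilities would help against drift. In URNS, however, the urns are fixed in advance. A bootstrapping system chooses its next urn on the strength of earlier, possibly incorrect, draws. How much supervision does redundancy supply once this feedback is present?

This paper proves the following answer in an urn model with feedback, up to subpolynomial factors and under the assumptions of Section 2.

**Exchange principle:** The worst-case cost of bootstrapping depends on supervision and on the frequency distribution only through one sum: the number of human judgments plus the number of repeated correct extractions.

### 1.1. The cost of bootstrapping

Our main result determines this cost for every frequency distribution, every amount of supervision, and every yield short of saturation (Theorems 4 and 7). The algorithm that attains it sees the frequencies of the labels it encounters. It is told neither the full distribution nor which concepts are confusable.

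Three further findings concern drift itself.

- **Zipf's law protects against drift.** For Zipf exponent $z<1$, the threshold for nearly linear cost is $pD^{\max(z,1/2)}=1$. As $z\to1$ this approaches $pD=1$, the threshold for a system that has every extraction judged and follows only the correct ones (Corollary 8).
- **Some drift is necessary.** In the worst case, an unsupervised system that queries only likely instances of a Zipfian concept stalls, even when its probabilities are exact (Corollary 9).
- **Symmetric systematic errors are no worse than stray ones.** They replace $p$ by a spectral radius $r\ge p$. For uniform frequencies, $r$ determines the threshold for every confusion pattern (Corollary 12).

### 1.2. Paper outline

Section 2 presents the model and the algorithm. Section 3 contains the theorems and their proofs. Section 4 lists open problems, and Section 5 concludes.

## 2. The bootstrapping model

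As in URNS, we call an extracted item a *label*. We treat one round trip, from a label to its contexts and on to other labels, as a single *query*. Each label thus has an urn of its own, of which the corpus holds $D$ draws. Following [11], we measure cost by the number of queries.

The parameters of the model are:

- $D\ge2$ – the number of *results* of a query.
- $P$ – a nonnegative *confusion matrix*, indexed by a finite or countable set of concepts, with row sums at most one. One concept $o$ is the target, and $p=P(o,o)$ is the precision.
- $q=(q_i)$ – a probability distribution. A label is a pair $(c,i)$ with concept $c$, *rank* $i$ and *frequency* $q_i$. Labels of $o$ are called *targets*.

All results are drawn independently, once and for all, so repeating a query reveals nothing. A result of a label of concept $c$ has concept $c'$ with probability $P(c,c')$. With the remaining probability it is a *stray error*. In that case it opens a new, disjoint copy of the whole system and lies in that copy's version of $o$, whose labels are not targets. In either case its rank is drawn from $q$.

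Off-diagonal entries of $P$ represent systematic errors, such as mistaking states for cities. The one-by-one matrix $P=(p)$ gives the *stray system*, in which each error leads to an unrelated concept that looks just like the target.

A *reader* starts from some seeds and may query any label it has seen. It may also ask a human, adaptively and at most $b$ times, whether a seen label is a target. Its *yield* is the number of distinct targets it sees. We study the cost of yield $m$ as $m\to\infty$, under these assumptions:

- **B1** $D$ and $P$ are fixed, $P$ is symmetric and irreducible, and $1/D<p<1$.
- **B2** $q$ and $b$ may vary with $m$. The $m$ largest frequencies sum to $o(1)$.
- **B3** The seeds are $n_0=\Theta(\log m)$ distinct targets, chosen independently of the results. The reader sees the name and frequency of each result. Names reveal only whether two labels are equal.

Symmetry reflects the symmetry of co-occurrence, and frequencies correspond to search-engine hit counts. Assumption B2 says that the concept is not yet close to exhausted. We write *whp* for "with probability tending to one". Implicit constants may depend on $D$, $P$ and other fixed parameters.

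Let $r$ be the operator norm of $P$ on $\ell^2$. We use the standard facts
$$p\le r\le1,\qquad P^h(c,c')\le r^h,\qquad \lim_{h\to\infty}P^h(o,o)^{1/h}=r. \tag{1}$$
The limit exists by supermultiplicativity. It equals $r$ by the spectral theorem, since irreducibility gives all entries of $P^h$ the same exponential rate [16,20].

### 2.1. The redundancy curve

**Definition 1.** The *redundancy curve* is
$$\rho(k)=\sum_i kq_i\min(1,kq_i).$$
Put $I(k)=1+b+\rho(k)$. For $1/D<x\le1$, put
$$\theta(x)=\frac{\log D}{\log(xD)},\qquad T_x(m,b)=\max_{1\le k\le m}k\max\Big\{1,\frac{k}{I(k)}\Big\}^{\theta(x)-1}. \tag{2}$$

The function $\rho$ is continuous and increasing, with $\rho(k)\le k$. Among $k\ge2$ draws from $q$, the expected number that repeat an earlier draw is $\sum_{t<k}\sum_iq_i(1-(1-q_i)^t)$. This is at most $\rho(k)$ and at least a constant multiple of it. Likewise, $\rho(k)/k$ is within a constant factor of the expected Good–Turing coverage [13].

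To interpret (2), consider expanding $s$ trusted labels blindly for $\ell$ rounds in the stray system. This produces about $sD^\ell$ results, of which about $k=s(pD)^\ell$ are correct. The cost of $k$ correct results is therefore $k(k/s)^{\theta(p)-1}$. Formula (2) is this cost with $s=I(k)$, maximized over the scales the reader must pass through.

For example, let $D=10$, $p=0.25$ and $b=0$, and let the concept have $K$ instances. Blind expansion to yield $K^{1-o(1)}$ costs about $K^{2.51}$. By Corollary 8, the optimum is about $K^{1.26}$ for uniform frequencies. It is nearly linear for Zipf exponents between $0.61$ and $1$.

### 2.2. The RELAY reader

To *grow* a set of seen but unqueried labels, call it level 0. Level $t+1$ consists of the previously unseen results of querying level $t$.

RELAY alternates blind growth with a test for repetition. A *stage* takes a set $S$, a depth $\ell$, a frequency $u$, a probability $\nu$ and a size $s'$. It proceeds as follows:

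1. Split $S$ by fair coins into a *reference part* and a *test part*. Grow both to level $\ell-1$.
2. Query level $\ell-1$ of the reference part. *Mark* each result with frequency in $(u,2u]$, independently with probability $\nu$.
3. Query level $\ell-1$ of the test part. If a query's first result is a marked label and its second result is previously unseen, put the second result into a set $A$.
4. Return a uniformly random subset of $A$ of size $\min(|A|,\lfloor s'\rfloor)$.

The full reader has a small constant parameter $\delta>0$. Put
$$m'=m^{1-\delta},\qquad b'=\min(b,m'),\qquad s_j=(n_0+b')m^{j\delta}.$$

RELAY first spends its questions in a *warm-up*. It places the seeds in a queue. Then, $\lfloor b'/D\rfloor$ times, it removes and queries one label, asks about each new result, and appends the confirmed targets. Let $S_0$ be the final queue.

A *run* applies $J\le1/\delta$ stages. Stage $j$ turns $S_{j-1}$ into $S_j$, using size $s_j$. The run ends by growing $S_J$ to some final depth.

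A *schedule* specifies $J$, all depths (at most $3\log m/\log(pD)$), and all values of $u$ and $\nu$ (powers of two in $[m^{-3},1]$). There are $(\log m)^{O(1/\delta)}$ schedules. RELAY divides its remaining budget equally among them. Each run starts from the state after the warm-up and ignores what other runs have seen.

### 2.3. Related work

URNS [11] supplies the ingredients of our model: draws with replacement, skewed frequencies, and a precision parameter. Its theorems concern classification from a given sample. Agichtein, Ipeirotis and Gravano [3] model iterative querying by reachability in a random graph, which addresses how much of a collection can be reached. Komachi et al. [18] explain drift in Espresso-style algorithms as convergence to a principal eigenvector that forgets the seeds. Our question is what *any* reader must pay for its errors.

RELAY borrows two familiar ideas. Counting collisions between random explorations goes back to Goldreich and Ron [12], and Abbe and Sandon [1] compare deep neighborhoods to detect communities. Periodically restarting a population from its promising members is the "go with the winners" method of Aldous and Vazirani [4].

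## 3. Theoretical results

We address five questions:

1. How many queries suffice for a given yield?
2. Can any reader do better?
3. What do the answers say for Zipfian concepts?
4. Is the spectral radius the right measure of systematic error?
5. Can the labels found be reduced to an accurate list?

### 3.1. Analyzing RELAY

We say that a set of concepts *overflows* when $m$ labels of one of its members have been seen.

**Lemma 2.** *Fix $\eta,C>0$. There is a finite set of concepts $F\ni o$ with the following property. After any history, grow a set containing $g\to\infty$ given targets to level $\ell\le C\log m$. Then whp either $F$ overflows, or level $\ell$ contains at least $g(rD)^\ell m^{-\eta}$ targets descended from the given ones. The same holds with $F=\{o\}$ and $p$ in place of $r$.*

**Proof.** Choose $\alpha<1$ with $\alpha^2pD>1$ and $2C\log(1/\alpha)<\eta$. By (1), there are an $h$ and a finite $F$ such that the restriction $P_F$ satisfies $P_F^h(o,o)\ge(\alpha r)^h$.

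Before overflow, B2 implies that a result landing in a concept of $F$ is new with conditional probability at least $\alpha$. Thin such results so that this probability is exactly $\alpha$. The retained descendants that stay in $F$ then form $g$ independent branching processes with mean matrix $\alpha DP_F$. After overflow, continue these processes artificially.

Observed in concept $o$ every $h$ levels, each is a Galton–Watson process with bounded offspring and mean at least $(\alpha^2rD)^h>1$. For the fewer than $h$ remaining levels, follow only results that stay in $o$. The resulting count has mean $\Omega((\alpha^2rD)^\ell)$, and its variance is at most a constant times its squared mean. Chebyshev's inequality for the sum of $g$ copies proves the claim. For the last statement, take $h=1$ and $F=\{o\}$. □

The next lemma shows that a stage multiplies the population by $m^\delta$, at a loss in purity that can be made arbitrarily small by comparison.

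**Lemma 3.** *Let $0<13\eta<\delta$. Let $S$ be a set of at most $s$ seen but unqueried labels, of which $g\ge sm^{-\eta}$ are targets, where $g\to\infty$. Suppose that $s'=sm^\delta=\rho(k)$ with $k\le m$. There are parameters $\ell,u,\nu$, not depending on $S$, with $s(rD)^\ell\le Dk$, such that whp either $F$ overflows or the stage returns at least $s'm^{-13\eta}$ targets.*

**Proof.** Ranks with $q_i\le k^{-2}$ contribute at most 1 to $\rho(k)$. The others fall into $O(\log m)$ dyadic classes. Hence some class $W=\{i:u<q_i\le2u\}$ satisfies
$$\Omega(s'/\log m)\le X:=|W|\,ku\min(1,ku)\le s'.$$
Let $\ell$ be least with $s(rD)^\ell\ge k$. It is positive because $k\ge\rho(k)>s$. Let $\nu$ be the least power of two that is at least $\min(1,m^{4\eta}/(ku))$.

*The size of $A$.* The stage queries only distinct, previously unqueried labels. We may therefore embed it in $|S|$ independent complete $D$-ary trees in which every node draws its own results.

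Take two depth-$\ell$ nodes under different roots, and let the roots have concepts $c$ and $c'$. The probability that the nodes carry the same label, with rank in $W$, is at most
$$\sum_{c''}P^\ell(c,c'')P^\ell(c',c'')\sum_{i\in W}q_i^2\le4r^{2\ell}|W|u^2,$$
by symmetry and (1). Roots in different copies, and paths containing a stray error, contribute nothing. Summing over pairs gives
$$\mathbf E|A|\le4\nu s^2(rD)^{2\ell}|W|u^2=O(m^{4\eta}X).$$
Thus $|A|\le m^{5\eta}s'$ whp.

*The marked targets.* By Lemma 2, whp either $F$ overflows or each part has at least $n=\lceil km^{-3\eta}\rceil$ targets at level $\ell-1$. Consider the first results of $n$ reference targets. For $i\in W$, they mark $(o,i)$ with probability at least $1-e^{-p\nu nu}$. These events are pairwise negatively correlated.

- If $ku>m^{4\eta}$, this probability tends to one, so whp half of $W$ is marked.
- If $ku\le m^{4\eta}$, then $\nu=1$ and the probability is at least $(p/2)m^{-3\eta}\min(1,ku)$. The expected number marked is at least $(p/2)m^{-7\eta}X\to\infty$, so Chebyshev's inequality applies.

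In both cases, whp the marked targets have total frequency $\mu\ge(p/4)m^{-3\eta}X/k$.

*The targets in $A$.* Before overflow, each of $n$ test targets adds a target to $A$ with conditional probability at least $(p\mu)(p/2)$. By a Chernoff bound, whp $A$ receives $\Omega(m^{-6\eta}X)\ge m^{-7\eta}s'$ targets. Step 4 retains a fraction $\Omega(m^{-5\eta})$ of $A$. Whp it therefore retains at least $m^{-13\eta}s'$ targets. □

**Theorem 4.** *Assume B1–B3 and fix $\epsilon>0$. For a suitable $\delta$ depending only on $\epsilon$, $p$ and $D$, RELAY has yield at least $m$ whp whenever its budget is at least $m^\epsilon T_r(m,b)$. In particular, a budget of $m^\epsilon T_p(m,b)$ suffices for every $P$ with precision $p$.*

**Proof.** During the warm-up, the changes in queue length dominate independent copies of $\mathrm{Bin}(D,p-o(1))-1$, which has positive mean. Since $n_0\to\infty$, whp the queue never empties and ends with $\Omega(s_0)$ labels. All of them are targets, and there are at most $s_0$.

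We exhibit one successful schedule. Let $J$ be the number of indices $j\ge1$ with $s_j\le\rho(m')$, so that $J\le1/\delta$. For these indices define $k_j\le m'$ by $\rho(k_j)=s_j$. Put $\eta_j=13^j\eta_0$, where $13^{1+1/\delta}\eta_0<\delta$, and take $F$ from Lemma 2 for $\eta_0$.

Stage $j$ uses the parameters of Lemma 3 for $s_{j-1}$, $k_j$ and $\eta_{j-1}$. The final depth is $\ell+\ell'$. Here $\ell$ and $\ell'$ are the least nonnegative integers with $s_J(rD)^\ell\ge m'$ and $(pD)^{\ell'}\ge m^{3\delta}$.

By (1), growing $s$ labels puts an expected number at most $s(rD)^t$ of level-$t$ results into any one concept. Before the last $\ell'$ levels, each concept of $F$ thus receives $O(m')$ results in expectation. So whp $F$ does not overflow during that time.

By Lemma 3 and induction, whp $S_J$ contains at least $s_Jm^{-\eta_J}$ targets, and their number tends to infinity. By Lemma 2, level $\ell$ of the final growth contains at least $m^{1-2\delta}$ targets. Apply the last statement of Lemma 2 to the remaining $\ell'$ levels. Either of its alternatives gives yield at least $m$.

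It remains to count queries. Write $\theta=\theta(r)$. A growth from size $s$ to scale $k$ costs
$$O(sD^\ell)=O\big(s+k(k/s)^{\theta-1}\big).$$
For each pair $(s,k)=(s_{j-1},k_j)$, and for $(s_J,m')$, we have $s\ge m^{-\delta}\rho(k)$ and $s\ge1+b'$. Hence either $s\ge k$ or $s\ge m^{-\delta}I(k)/2$. Also $s=O(m)$ and $T_r\ge m$. Each such growth therefore costs $O(m^{\delta\theta}T_r)$.

The last $\ell'$ levels multiply the cost by $O(m^{3\delta\theta(p)})$. Trying all schedules multiplies it by $m^{o(1)}$. Since $\theta\le\theta(p)$, any $\delta<\min(\epsilon,1)/(5\theta(p))$ works. The final assertion holds because $T_r\le T_p$. □

### 3.2. A matching lower bound

We begin with a counting fact.

**Lemma 5.** *Fix $1/D<x<1$. Suppose that at most $V$ objects have depths in $\{0,1,\dots\}$, with at most $BD^j$ of them at depth $j$. Then*
$$\sum x^{\mathrm{depth}}=O\big(B^{1-1/\theta(x)}V^{1/\theta(x)}\big).$$

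**Proof.** If $V\le B$, bound the sum by $V$. Otherwise let $h=\lfloor\log_D(V/B)\rfloor$ and bound it by $B\sum_{j\le h}(xD)^j+Vx^{h+1}$. Both terms have the stated order. □

A reader can learn from the absence of repetitions, and from repetitions inside wrong concepts. The next lemma controls all such evidence in the stray system.

We may take the reader to be deterministic and assume that it never repeats a query. We strengthen it by revealing all ranks. At each repetition, we also tell it free of charge whether the repeated label is a target.

The *discovery forest* joins each label other than a seed to the label whose query first produced it. Call a label *confirmed* if it is a seed, has received a positive answer, or is the source or the result of a repetition within the target concept. Let $Z$ consist of the confirmed labels and their ancestors in the forest. Let $d(x)$ be the distance from $x$ up to $Z$.

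**Lemma 6.** *In the stray system, every seen label $x$ satisfies $\Pr(x\text{ is a target}\mid\text{history})\le p^{d(x)}$.*

**Proof.** Give each forest edge the bit 1 if it stayed within a concept, and 0 if it was a stray error. These bits determine the partition of the seen labels into concepts. Given the history, they are independent Bernoulli($p$) bits conditioned on three requirements:

1. The source and result of each repetition share a concept.
2. Distinct labels of one concept have distinct ranks.
3. All answers, including the free ones, are correct.

Indeed, the other factors in the likelihood are $q_i$ for each result of rank $i$ and $p$ for each repetition. They do not depend on the bits.

Take a valid assignment in which $x$ is a target. The $d(x)$ bits between $x$ and $Z$ are then all 1. Change any subset of them to 0. This splits pieces off the target concept, and no piece contains a confirmed label. All three requirements therefore still hold. Given the other bits, these $d(x)$ bits are thus unconstrained, and they are all 1 with probability $p^{d(x)}$. □

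**Theorem 7.** *Assume B1–B3 and fix $\epsilon>0$. In the stray system, every reader with $b$ questions and $T\le m^{-\epsilon}T_p(m,b)$ queries has yield less than $m$ whp.*

**Proof.** Write $\theta=\theta(p)$, and let $k$ attain the maximum in (2). If $k\le I(k)$, then $T\le m^{1-\epsilon}$ and the claim is immediate. Otherwise
$$T\le m^{-\epsilon}k^\theta/I(k)^{\theta-1}.$$
Put $B=m^{\epsilon/(2\theta)}I(k)$.

We first show that whp $|Z|\le B$ as long as at most $k$ results have landed in the target concept. Choose $L=O(\log m)$ with $Tp^L\to0$. By Lemma 6, whp no target is queried while its distance $d$ exceeds $L$. Distances never increase, and only targets produce targets. So every seen target has $d\le L+1$.

The ranks of successive results in the target concept are independent draws from $q$. Let $R$ count the repetitions among the first $\lfloor k\rfloor$ of these draws, so that $\mathbf ER\le\rho(k)$. First hits on seeds add at most $n_0$ repetitions. By Markov's inequality, whp
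$$|Z|\le n_0+2(L+1)(b+R+n_0)\le B$$
throughout this period.

Now let $Q$ count the queries to targets that begin while $|Z|\le B$. By Lemma 6, $\mathbf EQ\le\mathbf E\sum p^{d(x)}$. The sum is over all queries that begin while $|Z|\le B$, with $d$ taken at the time of the query. Measuring every distance at the time of the last such query can only increase the sum. At that time at most $BD^j$ labels have distance $j$. Lemma 5 gives
$$\mathbf EQ=O(B^{1-1/\theta}T^{1/\theta})=o(k).$$

So whp $DQ<k/2$. On these events no query begins with $|Z|>B$, because the first such query would be preceded by fewer than $k$ target results. The yield is therefore at most $n_0+k/2<m$. □

Theorems 4 and 7 together establish the exchange principle.

### 3.3. Analyzing the Zipfian case

Let $q_i\propto i^{-z}$ for $1\le i\le K$, where $0\le z<1$ is fixed. Put $\zeta=\max(z,1/2)$. Assumption B2 holds for every $m=o(K)$.

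**Corollary 8.** *Let $m=K^{1-o(1)}$ with $m=o(K)$, and let $1+b=K^{\beta+o(1)}$ with $0\le\beta<1$. The optimal exponent of $K$ in the number of queries, in the worst case over $P$ with precision $p$, is*
$$\max\{1,\ \beta+(1-\beta)(1-\zeta)\theta(p)\}.$$
*It equals 1 if and only if $pD^\zeta\ge1$.*

**Proof.** We have $q_i=\Theta(K^{z-1}i^{-z})$. Splitting the sum for $\rho(k)$ at $kq_i=1$ gives, for $k\le K$,
$$1+\rho(k)=K^{o(1)}\max\{1,\ K(k/K)^{1/\zeta}\}.$$
Write $\theta=\theta(p)$ and $k=K^x$. The exponent of the term in (2) is $\max(x,f(x))$, where
$$f(x)=\theta x-(\theta-1)\max\{\beta,\ 1-(1-x)/\zeta\}.$$
The function $f$ is piecewise linear and increases up to its only corner, at $x=1-\zeta(1-\beta)$. Its value there is $\beta+(1-\beta)(1-\zeta)\theta$, and $f(1)=1$. Now apply Theorems 4 and 7. Finally, $(1-\zeta)\theta\le1$ is equivalent to $pD^\zeta\ge1$. □

The threshold does not depend on $\beta$. Below it, even $K^{0.99}$ human judgments do not give nearly linear cost.

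Above the threshold, with $b=0$, the best ratio of yield to queries is not monotone. It falls to $K^{-(1-\zeta)(\theta-1)+o(1)}$ at yield $K^{1-\zeta}$, and then recovers to $K^{-o(1)}$. A cautious reader never crosses this valley.

**Corollary 9.** *In the Zipfian stray system with $b=0$ and $\Theta(\log K)$ seeds, fix $\alpha,a>0$. Suppose that a reader queries a label only when its exact conditional probability of being a target is at least $\alpha$. Then whp it queries fewer than $K^a$ distinct labels.*

**Proof.** We may assume that $a<1-\zeta$. Stop the reader after $T=\lceil K^a\rceil$ distinct queries. Choose $a'$ with $a/\theta(p)<a'<a$, and let $m=\lceil K^{a'}\rceil$. Then $I(m)=K^{o(1)}$, so by Theorem 7 the yield is less than $m$ whp. The expected number of queries to targets is thus $o(T)$. By hypothesis, it is at least $\alpha T$ times the probability of reaching $T$ queries. □

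### 3.4. Analyzing the uniform case with systematic errors

Theorem 4 suggests that systematic errors act only through $r$. For uniform frequencies we prove a converse for every $P$. The argument of Lemma 6 is no longer available, since a wrong label can lead back to the target. We instead bound the probability of an entire history.

Let $q$ be uniform on $K$ ranks, so that $\rho(k)=k^2/K$ for $k\le K$. Fix a deterministic reader. For the analysis only, *audit* each new label independently with probability $a$. An audit is positive if the label is a target.

A *history* records the human's answers. For each result, it also records one of three outcomes: the earlier label that it repeats, that it is new with a positive audit, or that it is new without one.

Form a multigraph with one edge for each result. Merge the seeds and all labels with a positive answer or audit into a root $*$. Ignoring directions, let $Y$ be the number of edges that are not bridges.

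**Lemma 10.** *A history with $R$ repetitions and $N$ positive audits has probability at most $K^{-R}a^Nr^Y$.*

**Proof.** Drop the requirements that new labels be distinct, that negative answers hold, and that the other audits not be positive. The probability is then at most $K^{-R}a^N$ times a sum over assignments of concepts to vertices, with $*$ assigned to $o$. Each term is the product of the transition probabilities along the edges.

A stray error is necessarily a bridge, so every other edge contributes an entry of $P$. Every bridge points away from $*$, because all labels are reachable from the seeds.

A connected bridgeless multigraph can be built from any one of its vertices by adding *ears* [24]. An ear is a path, possibly closed, whose ends are old vertices and whose inner vertices are new. By the symmetry of $P$, summing over the inner vertices of a last ear of length $h$ gives an entry of $P^h$. This is at most $r^h$. Removing ears in turn, a bridgeless component with $y$ edges contributes at most $r^y$, whatever the concept of its entry vertex.

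Sum out the components from the leaves of the tree of bridges inward. The transition probabilities of each bridge sum to one, so the total is at most $r^Y$. □

**Theorem 11.** *Let $P$ satisfy B1, let $q$ be uniform on $K\to\infty$ ranks, and let there be $\Theta(\log K)$ seeds as in B3. Fix $\epsilon>0$ and put $\theta=\theta(r)$. Suppose that $k\le K$ and*
$$1\le T\le K^{-\epsilon}\,\frac{k^\theta}{\big(1+b+(k^2+T)/K\big)^{\theta-1}}. \tag{3}$$
*Then every reader with $b$ questions and $T$ queries has yield less than $k$ whp.*

**Proof.** By (3), $k\ge K^{\epsilon/\theta}$ and $T\le K^\theta$. The claim is immediate if $T<k/(2D)$, which covers the case $r=1$. So assume that $T\ge k/(2D)$ and $r<1$. Put
$$\eta=\frac{\epsilon}{4\theta},\qquad B=K^\eta\Big(1+b+\frac{k^2+T}{K}\Big),\qquad a=\frac{4B}{k}.$$
By (3), $a=o(1)$. Choose $\bar r\in(r,1)$ so close to $r$ that $\bar\theta=\theta(\bar r)$ satisfies
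$$n:=B^{1-1/\bar\theta}T^{1/\bar\theta}\le kK^{-\eta}.$$
This is again possible by (3).

Each positive audit increases $Y$. The probability that the yield reaches $k$ with fewer than $B$ positive audits is $o(1)$, by a Chernoff bound. It therefore suffices to show that whp $Y$ never reaches $B$.

*Weights on histories.* Let $d(x,y)$ be the number of bridges separating labels $x$ and $y$. Just before a result of $x$ is revealed, put
$$\lambda=K^{-1}\sum_{y\text{ seen}}\bar r^{\,d(x,y)}+a\,\bar r^{\,d(x,*)}.$$
Let $\Lambda$ be the sum of these quantities along a history. Give a history with $j$ questions the weight
$$w=K^{-R}a^N\,\bar r^{\,Y}\,2^{-j}e^{-\Lambda}.$$

A repetition of $y$ increases $Y$ by $d(x,y)+1$. A positive audit increases it by $d(x,*)+1$. The extensions of a history by one result thus have total weight at most $(1+\lambda)e^{-\lambda}w\le w$. The two extensions by an answer also have total weight at most $w$.

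Hence the histories at which $Y$ first reaches $B$ have total weight at most 1. Let $\Lambda_{\max}$ be the largest $\Lambda$ among them. By Lemma 10,
$$\Pr(Y\text{ reaches }B)\le(r/\bar r)^B\,2^b\,e^{\Lambda_{\max}}. \tag{4}$$

*Bounding $\Lambda_{\max}$.* Distances never increase, so we evaluate them in the last state with $Y<B$. In that state there are $V=O(T)$ labels. Let $Z'$ consist of the seeds and the ends of edges that are not bridges, so that $|Z'|=O(B)$.

Let $\Delta$ be undirected distance in the discovery forest, and put $e(x)=\Delta(x,Z')$. All bridges belong to this forest, so
$$d(x,*)\ge e(x),\qquad d(x,y)\ge\min\{\Delta(x,y),\ e(x)+e(y)\}.$$
At most $2|Z'|D^j$ labels have $e(x)=j$. By Lemma 5, $\sum_x\bar r^{\,e(x)}=O(n)$.

Next count the pairs lying $i$ and $j\ge i$ levels below their lowest common ancestor. The deeper label determines that ancestor, so there are at most $V\min(D^i,V)$ such pairs. Therefore
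$$\sum_{x,y}\bar r^{\,\Delta(x,y)}=O\Big(V\sum_i\bar r^{\,2i}\min(D^i,V)\Big)=O\big((V+V^{2/\bar\theta})\log K\big).$$

Each label has $D$ results, and $V^{1/\bar\theta}=O(n)$. Combining the bounds,
$$\Lambda_{\max}=O\Big(\frac{(T+n^2)\log K}{K}+an\Big)=o(B).$$
Since also $b=o(B)$, the right side of (4) tends to zero. □

For $T\le K$, the term $T/K$ in (3) is immaterial. In that range, and for $m=K^{\Omega(1)}$, Theorem 4 is optimal for each individual $P$, even against readers that know $P$.

**Corollary 12.** *Let $q$ be uniform on $K$ ranks, $b=0$, and $m=K^{1-o(1)}$ with $m=o(K)$. For every $P$ satisfying B1, yield $m$ is attainable whp with $K^{1+\epsilon}$ queries for all $\epsilon>0$ if and only if $r^2D\ge1$.*

**Proof.** If $r^2D\ge1$, then $\theta(r)\le2$. The calculation in Corollary 8 gives $T_r=K^{1+o(1)}$, and Theorem 4 applies. Otherwise $\theta(r)>2$. Take $T=K^\tau$ with $1<\tau<2-2/\theta(r)$, and $k=\sqrt T\le m$. Then (3) holds for some $\epsilon>0$. □

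### 3.5. From a harvest to a list

So far the reader need only *see* the targets. With enough redundancy it can also identify them. The procedure below uses exhaustive search, so only its number of queries is small.

**Proposition 13.** *In the Zipfian case, suppose that $P$ satisfies B1, that its diagonal entries are at most $p$, and that its other entries are at most $p'<p$. Give the reader $\lceil\log K\rceil$ extra seeds, drawn independently and uniformly from the target concept. For each $\epsilon\in(0,1)$ and each sufficiently large fixed $D$, it can whp output a list with precision and recall at least $1-\epsilon$, using $K^{1+\epsilon}$ queries and no questions.*

**Proof.** Set the extra seeds aside. Choose a small $\alpha>0$, then a large $D$, then a small $\epsilon'>0$. Run RELAY with $m=K^{1-\epsilon'}$ and budget $K^{1+\epsilon/2}$, which suffices once $p^2D\ge1$. Then query every seen label, for $\lceil\epsilon'\log_2K\rceil+2$ rounds. For small $\epsilon'$ this stays within the budget.

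Call a set $A$ of queried labels a *candidate* if it satisfies three conditions:

- $|A|\le K$;
- its frequencies sum to at most 1;
- it lies in a forest of at most $2K$ labels, grown from the seeds along results.

Let $\mathrm{in}(A)$ count the results of $A$ that lie in $A$. Call a candidate *dense* if $\mathrm{in}(A)\ge(p-4\alpha-\alpha^{1-z})DK$.

*A dense set of targets exists.* Imagine stopping once $m$ targets are seen, and afterwards querying only targets, in rounds. While fewer than $(1-\alpha)K$ targets are seen, each result of a target is a new target with probability at least $p\alpha(1-z)$. For large $D$, whp the following holds for all $t\ge m$: once $t$ targets have been queried, at least $\min(2t,(1-\alpha)K)$ have been seen.

Within the allotted rounds, this process therefore queries a set $A_0$ of at least $(1-\alpha)K$ targets. The actual reader queries them all. The first $m+O(1)$ of them lie within $O(\log K)$ steps of the seeds, and the others are results of earlier members. So $A_0$ is a candidate.

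Whp at least $(p-\alpha)DK$ results lead from targets to targets. At most $\alpha DK$ of these start outside $A_0$. By Hoeffding's inequality and a union bound over $2^K$ sets, whp at most $(\alpha^{1-z}+2\alpha)DK$ of them end in any set of at most $\alpha K$ targets. So $A_0$ is dense.

*Every dense set is nearly one concept.* There are at most $(eD)^{2K}4^K$ ways to choose the result slots that form a forest, together with a subset $A$ of its vertices. Fix one choice and reveal those slots, discarding the choice if labels repeat. The other results of $A$ remain independent.

Let $A_c$ be the part of $A$ in concept $c$, and let $q(A_c)$ be its total frequency. An unrevealed result of $A_c$ lands in $A$ with probability at most $p'+(p-p')q(A_c)$. By Hoeffding's inequality, except with probability $e^{-2\alpha^2DK}$,
$$\mathrm{in}(A)\le2K+(\alpha+p')DK+(p-p')D\max_c|A_c|.$$
For large $D$, a union bound covers all choices. With $\alpha$ small enough, whp every dense set then has at least $(1-\gamma)K$ labels in one concept, where $\gamma=\min(\epsilon,1/100)$.

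*Choosing the list.* Take a maximal family of dense sets with pairwise intersections smaller than $K/2$. It has exactly one set for each concept that dominates some dense set, including $o$. It thus has at most $2K^\epsilon$ members. Output the member that contains the most extra seeds.

A wrong member contains half of the extra seeds with probability at most $(2\sqrt\gamma)^{\log K}\le1/K$. The same bound applies to the right member missing half of them. A union bound finishes the proof. □

### 3.6. Related work

Bootstrapping resembles local graph clustering, which seeks a cluster near a seed in time close to the cluster's size [5,22,25,28]. The worst-case guarantees in those papers require small outer conductance. Here the corresponding quantity is $1-p$, which may be close to one. Ha, Fountoulakis and Mahoney [14] analyze local clustering in a random model, and Basu et al. [19] study exact recovery in block models under a query budget. Chiplunkar et al. [9] prove birthday-type lower bounds for testing cluster structure. None of these works determines the cost as a function of the frequency distribution and the amount of supervision.

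For $z\le1/2$, the threshold in Corollary 8 takes the familiar Kesten–Stigum form $p^2D=1$ [17,21]. A threshold of that form is also linked to the birthday scale by Wan and Xu [26]. Our contribution is the general law (2), which departs from that form under skewed frequencies, together with the role of $r$.

Chin, Mossel, Sohn and Wein [8] recover communities below the Kesten–Stigum bound when there are very many of them. Their algorithm reads the whole graph, and their gain comes from the number of communities rather than from skew. The spectral radius as a measure of return rates is due to Kesten [16]; see also [27]. For the branching-process facts in Lemma 2, see [15].

## 4. Future work

Our bounds hold up to subpolynomial factors, with $P$ fixed and symmetric. One-way confusions, confusion matrices that grow with the concept, and concepts with different frequency distributions are not covered. Nor are Zipf exponents $z\ge1$, for which B2 fails at polynomial yields. A model for that range should let frequent labels return more results.

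For skewed frequencies, we have shown that $T_p$ is the worst-case cost, but not that $T_r$ is optimal for each $P$. An efficient version of Proposition 13 is also open. Finally, RELAY has not been tested on text.

## 5. Conclusions

We determined, up to subpolynomial factors, the worst-case query cost of bootstrapping in an urn model with fixed symmetric confusions and an arbitrary common frequency distribution, for yields short of saturation. Repetitions and human judgments enter that cost on equal terms. For Zipfian concepts the result gives a sharp threshold for nearly linear cost, which falls as the exponent rises from $1/2$ toward 1. In the worst case, an unsupervised reader of such a concept must accept a period of low precision before redundancy can correct it.
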